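\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage,times,indentfirst,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Approximating the maximum subgraph in a minor-closed class:\\
the ratio is governed by the treedepth of the excluded minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cF$ be a proper minor-closed class of graphs, and let $d+1$ be the
smallest treedepth of a graph outside $\cF$. Given an edge-weighted graph, we
want a heaviest subgraph that belongs to $\cF$. Matroid parity gives good
approximations for a few classes, such as the planar graphs. For general
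classes, the standard guarantee deteriorates with the density of $\cF$.

Here we show that the best approximation ratio is $d^{-\Theta(1)}$, whatever the
density. A swap heuristic is a $(1/(4d))$-approximation for every $\cF$, and a
$(20/\sqrt d)$-approximation is NP-hard for every $\cF$ with $d>400$, even with
unit weights. The hardness bound is attained: for subgraphs of pathwidth at most
$p$, and for subgraphs of treedepth at most $p$, the best ratio is
$\Theta(1/\sqrt p)$.
\end{abstract}

\noindent\textbf{Keywords:} Approximation Algorithm; Local Optimization; Graph
Minor; Treedepth; Hardness of Approximation.

\noindent\textbf{2000 MSC:} 05C83; 05C85; 68Q17; 68W25; 90C27.

\section{Introduction}

A class $\cF$ of simple graphs is {\em minor-closed} if it is closed under
deleting vertices, deleting edges and contracting edges. It is {\em proper} if it
omits some graph. For a fixed proper minor-closed $\cF$, the input of
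{\sc Maximum $\cF$-Subgraph} is a graph $G$ with nonnegative rational edge weights
$w$, and the goal is a subgraph $H\in\cF$ of maximum weight.

The {\em closure} of a rooted forest joins each vertex to all its proper
ancestors. The {\em height} of the forest is the largest number of vertices on a
path starting at a root. The {\em treedepth} of a graph is the least height of a
forest whose closure contains the graph. We write $d(\cF)$ for the largest $d$
such that $\cF$ contains all graphs of treedepth at most $d$. Treedepth does not
increase in minors, so $d(\cF)+1$ is the smallest treedepth of an excluded minor.
If $d(\cF)=0$, the graphs in $\cF$ have bounded size and exhaustive search solves
the problem. We therefore assume $d(\cF)\ge1$.

The problem has mostly been studied one class at a time. For planar graphs and
unit weights, C\u alinescu, Fernandes, Finkler, and Karloff \cite{CFFK98} obtain
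the ratio $4/9$ from matroid parity, and C\u alinescu and Uniyal \cite{CU24}
improve it by $1/747$. With weights, the ratio of \cite{CFKZ03} is $25/72$. For
series-parallel graphs and unit weights, \cite{CFKZ12} gives $7/12$. Karger and
Srebro \cite{KS01} treat bounded treewidth, with weights on cliques. The only
general bound that we know of is folklore. If $\cF$ contains all star forests and
has arboricity at most $a$, splitting a maximum-weight spanning forest into two
star forests gives a $(1/(2a))$-approximation.

One natural way to go further is to pack larger dense pieces. This leads to
Matroid $k$-Parity, that is, to independent sets in $k$-polymatroids.
C\u alinescu and Calinescu \cite{CC} point to this application and prove that
two-for-one swaps have ratio exactly $2/(k+1)$. Larger swaps give $(2/k)-\eps$
\cite{LSV13}. However, Hajiaghayi and Mittal \cite{HM26} show that the optimal
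ratio for Matroid $k$-Parity is $(4+o(1))/k$, so packing whole pieces loses a
factor proportional to their size.

In this paper we show that neither the size of the pieces nor the density of the
class is an obstacle. What matters is how deeply the pieces can be nested, and
$d(\cF)$ measures this.

\begin{theorem}\label{t_alg}
For every proper minor-closed class $\cF$, {\sc Maximum $\cF$-Subgraph} has a
deterministic polynomial-time approximation algorithm with ratio $1/(4d(\cF))$.
\end{theorem}

\begin{theorem}\label{t_hard}
For every proper minor-closed class $\cF$ with $d(\cF)>400$, it is NP-hard to
approximate {\sc Maximum $\cF$-Subgraph} with ratio $20/\sqrt{d(\cF)}$, even in
bipartite graphs with unit weights.
\end{theorem}

Hence, unless $P=NP$, a collection of proper minor-closed classes admits one
common constant ratio if and only if $d$ is bounded on the collection. The table
gives some special cases, with constant factors omitted. The last column refers to
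large values of $s$, $k$ and $h$.
\begin{center}
\begin{tabular}{l|c|c|c}
The subgraph must have & forest bound & Theorem \ref{t_alg} & Theorem \ref{t_hard}\\\hline
no $K_{s,t}$ minor, $s\le t$ & at most $1/t$ & $1/s$ & $1/\sqrt s$\\
no path on $k$ vertices & $1/k$ & $1/\log k$ & $1/\sqrt{\log k}$\\
no cycle on $k$ or more vertices & $1/k$ & $1/\log k$ & $1/\sqrt{\log k}$\\
no $K_h$ minor & $1/(h\sqrt{\log h})$ & $1/h$ & $1/\sqrt h$
\end{tabular}
\end{center}
The square root in Theorem \ref{t_hard} cannot be improved.

\begin{theorem}\label{t_pw}
If all graphs in a minor-closed class $\cF$ have pathwidth less than $p$, then
{\sc Maximum $\cF$-Subgraph} has a deterministic polynomial-time approximation
algorithm with ratio $1/(1360\sqrt p)$.
\end{theorem}

Theorem \ref{t_pw} applies to the class of all graphs of pathwidth less than $p$
and to the class of all graphs of treedepth at most $p$. Both have $d(\cF)=p$. So
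for both the best ratio is $\Theta(1/\sqrt p)$, unless $P=NP$.

The treedepth of an excluded minor is known to control clustered colorings of
graphs of bounded treedepth \cite{NSW23} and product structure \cite{Grid24}. Our
Lemma \ref{l_part} is in the spirit of those results, and its proof uses the
standard classification of subtrees into boundedly many types (see \cite{NO12}).
Our reduction starts from Feige's covering instances \cite{Feige98} and composes
them along a tree, an idea used by Halperin and Krauthgamer \cite{HK03} for Group
Steiner Tree. The linear program behind Theorem \ref{t_pw} is essentially the
windmill relaxation of \cite{KS01}. We round it top-down, as Garg, Konjevod, and
Ravi \cite{GKR00} do, but we skip most of the levels.

\section{Preliminaries}

The {\em depth} of a root is $1$. The {\em subtree} of a vertex consists of the
vertex and its descendants, and we regard the roots as siblings. An
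{\em elimination forest} of $H$ is a rooted forest on $V(H)$ whose closure contains
$H$. Every graph has an elimination forest of minimum height in which each subtree
induces a connected subgraph: choose an optimal root in each component, delete it,
and recurse. A graph of treedepth at most $p$ has pathwidth less than $p$.

We will use the following known facts.

\begin{theorem}\label{t_known}
Let $\cF$ be a proper minor-closed class.
\begin{enumerate}[(a)]
\item {\rm\cite{RS04}} There is an integer $h$ such that every graph outside $\cF$
has a minor outside $\cF$ with at most $h$ vertices.
\item {\rm\cite{Mader67}} There is an integer $C\ge1$ such that
$|E(H)|\le C|V(H)|$ for all $H\in\cF$.
\item {\rm\cite{Tho83}} There is an integer $g\ge3$ such that every graph in $\cF$
of minimum degree at least three has a cycle with at most $g$ edges.
\item {\rm\cite{DeVos04,DS20}} For every $\eps>0$ there is a $t$ such that every
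edge-weighted $H\in\cF$ has a subgraph of treedepth at most $t$ and weight at least
$(1-\eps)w(H)$.
\end{enumerate}
\end{theorem}

Part (d) combines two statements. By \cite{DeVos04}, for every integer $a$ the
edges of $H$ can be split into $a$ sets so that deleting any one of them leaves
bounded treewidth. By \cite[Theorem 28]{DS20}, a graph of bounded treewidth has a
random vertex set, containing each vertex with probability at most $1/a$, whose
deletion leaves bounded treedepth. The two deletions lose at most a $3/a$ fraction
of the weight.

An instance of {\sc Label Cover} is a biregular bipartite graph with parts $U$ and
$U'$, two alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for
each edge $e$. A labeling $\sigma$ maps $U$ to $\Sigma$ and $U'$ to $\Sigma'$. It
satisfies $e=uu'$ if $\pi_e(\sigma(u))=\sigma(u')$. The instance is
{\em $\eta$-smooth} if, for all $u\in U$ and distinct $a,b\in\Sigma$, at most an
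$\eta$ fraction of the edges $e$ at $u$ have $\pi_e(a)=\pi_e(b)$. The next theorem
is Khot's smooth version of Raz's theorem, applied to the regular 3SAT-5 formulas
of \cite{Feige98}.

\begin{theorem}[\cite{Raz98,Khot02}]\label{t_lc}
For every $\eta>0$ there are alphabets for which it is NP-hard to distinguish
$\eta$-smooth instances in which some labeling satisfies all the edges from
$\eta$-smooth instances in which no labeling satisfies more than an $\eta$
fraction of them.
\end{theorem}

\section{The analysis of the star swap heuristic}

In this section we prove Theorem \ref{t_alg}. Let $d=d(\cF)$, and let $h$ be as in
Theorem \ref{t_known}(a).

A {\em template} is a pair $(Q,\cN)$, where $Q$ is a graph, called the {\em core},
and $\cN$ is a family of nonempty subsets of $V(Q)$. Its {\em $r$-fold blow-up} is
obtained from $Q$ by adding, for each $N\in\cN$, $r$ new vertices with neighborhood
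$N$. A set $\cT$ of templates is {\em safe} if every disjoint union of blow-ups of
its members, repetitions allowed, belongs to $\cF$.

\begin{lemma}\label{l_wit}
If a disjoint union of blow-ups is not in $\cF$, then one can keep at most $h$ of
these blow-ups, and replace each by the $h$-fold blow-up of its template, so that
the union is still not in $\cF$.
\end{lemma}

\begin{proof}
The union has a minor outside $\cF$ with at most $h$ vertices. Its branch sets are
connected, so they meet at most $h$ of the blow-ups. If a branch set contains two
added vertices with the same neighborhood, one of them can be dropped without
losing connectivity or any adjacency. Hence at most $h$ added vertices are needed
for each neighborhood.
\end{proof}

In particular, a finite check decides whether a set of templates is safe, and
whether all blow-ups of a single template are in $\cF$.

\begin{lemma}\label{l_part}
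For every $t$ there is a $K$ with the following property. If $H\in\cF$ has
treedepth at most $t$, then $V(H)$ has a partition $P_0,P_1,\dots,P_s$ into sets of
size at most $K$, with $P_0$ possibly empty, and there are templates
$\tau_i=(H[P_i],\cN_i)$ such that:
\begin{enumerate}[(i)]
\item if $v\in P_j$ and $i<j$, then $N_H(v)\cap P_i$ is empty or belongs to $\cN_i$;
\item if $v\in P_j$, then $N_H(v)$ meets at most $d-1$ of the sets
$P_1,\dots,P_{j-1}$;
\item every blow-up of $\tau_0$ is in $\cF$, and $\{\tau_1,\dots,\tau_s\}$ is safe.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an elimination forest of height at most $t$ in which every subtree induces a
connected subgraph. We define the {\em type} of a vertex from the bottom up. It
records the depth of the vertex, the depths of the ancestors adjacent to it, and
the number of its children of each type, capped at $h+1$. The number of possible
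types is bounded in terms of $t$ and $h$.

Call a vertex {\em frequent} if at least $h$ other siblings have its type. Each
frequent vertex $x$ is the {\em top} of one part. This part consists of $x$ and of
all vertices reached from $x$ by going down through vertices that are not frequent.
The remaining vertices form $P_0$, which is closed under taking ancestors. Only
boundedly many members of any set of siblings are not frequent, so the parts have
bounded size. Number the parts other than $P_0$ by nondecreasing depth of their
tops.

Let $\cN_i$ consist of the nonempty sets $N_H(v)\cap P_i$, where $v\notin P_i$ has
an ancestor in $P_i$. If $v\in P_j$ and $i<j$, then the neighbors of $v$ in $P_i$
are ancestors of $v$. This proves (i).

For (ii), suppose that $v$ is adjacent to ancestors $u_1,\dots,u_d$, listed from
the top down, in distinct parts other than $P_0$ and the part of $v$. Let
$x_1,\dots,x_d$ be the tops of these parts, and let $x_{d+1}$ be the top of the
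part of $v$. Then $u_i$ is in the subtree of $x_i$ and is a proper ancestor of
$x_{i+1}$.

Say that $y'$ is a {\em copy} of $y$ if the paths from the roots to $y'$ and to $y$
have the same sequence of types. If $y'$ is a copy of $y$ and $z$ is a proper
descendant of $y$, then the subtree of $y'$ contains a copy of $z$. It contains at
least $h+1$ copies when $z$ is frequent. Also, a copy of $v$ is adjacent to each of
its ancestors that is a copy of some $u_i$.

Select $h$ copies of $x_1$. For each selected copy $x$ of $x_i$ with $i\le d$, take
a copy $u(x)$ of $u_i$ in the subtree of $x$, and take $h+1$ copies of $x_{i+1}$
below $u(x)$. Select $h$ of them. Let $B(x)$ consist of $u(x)$ and the whole
subtree of the remaining one. For a selected copy $x$ of $x_{d+1}$, let $B(x)$ be
the subtree of $x$. The sets $B(x)$ are disjoint. The subtree inside $B(x)$
contains a copy of $v$. Therefore $B(x)$ is connected, and it is adjacent to
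$u(x')\in B(x')$ for every selected proper ancestor $x'$ of $x$.

So $H$ has as a minor the closure of the forest of height $d+1$ with $h$ roots and
$h$ children at each internal vertex. This closure contains every graph of
treedepth at most $d+1$ with at most $h$ vertices. By the definitions of $d$ and
$h$, one such graph is outside $\cF$. This contradicts $H\in\cF$.

For (iii), let $i\ge1$, and let $x'$ have the same type as the top $x$ of $P_i$. We
claim that the subtree of $x'$ contains the $h$-fold blow-up of $\tau_i$. Going
down from $x$, define an injection $\theta$ of $P_i$ into this subtree that sends
$x$ to $x'$ and preserves types and parents. It exists because types record
multiplicities up to $h$ exactly, and it preserves adjacency.

Let $v\notin P_i$ have an ancestor in $P_i$, and let $y$ be the lowest one. The
child of $y$ toward $v$ is frequent. So $\theta(y)$ has at least $h+1$ children of
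that type, and their subtrees avoid $\theta(P_i)$. Each of these subtrees contains
a vertex with the type of $v$, and the neighborhood of that vertex in $\theta(P_i)$
is exactly $\theta(N_H(v)\cap P_i)$. This proves the claim. The same argument, with
$\theta$ the identity, shows that $H$ contains the $h$-fold blow-up of $\tau_0$. By
Lemma \ref{l_wit}, all blow-ups of $\tau_0$ are in $\cF$.

Finally, take a list of at most $h$ indices $i\ge1$, with repetitions allowed.
Process them by nonincreasing depth of the top of $P_i$. For each, choose the top
or a sibling of the same type, so that its subtree avoids all subtrees chosen
before. There are at least $h+1$ candidates, and each earlier subtree meets the
subtree of at most one of them, so a choice exists. By the claim, $H$ contains the
disjoint union of the $h$-fold blow-ups of the listed templates. Lemma \ref{l_wit}
shows that $\{\tau_1,\dots,\tau_s\}$ is safe.
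\end{proof}

We can now describe the heuristic. Let $n=|V(G)|$, let $w_{\max}$ be the largest
edge weight, and give weight $0$ to non-edges. We may assume that $K_2\in\cF$ and
$w_{\max}>0$, so $\opt\ge w_{\max}$. Put $\eps=1/(4d(d+1))$. Take $t$ from Theorem
\ref{t_known}(d) and $K$ from Lemma \ref{l_part}. We use only templates whose core
has at most $K$ vertices. Up to isomorphism, their number depends only on $\cF$.

For a set $\cT$ of templates, a {\em $\cT$-star} is a subgraph of $G$ isomorphic to
a subgraph of a blow-up of a member of $\cT$. Given prices $y_v\ge0$, the
{\em surplus} of a $\cT$-star $S$ is $w(S)-\sum_{v\in V(S)}y_v$. A $\cT$-star of
maximum surplus can be found in polynomial time. Try each $(Q,\cN)\in\cT$ and each
injection of a subset of $V(Q)$ into $V(G)$. Every other vertex $v$ then picks the
set $N\in\cN$ to whose image it has the largest total weight, and joins the star if
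this weight exceeds $y_v$.

The heuristic returns the heaviest of the following graphs.
\begin{enumerate}
\item For each template $\tau$ whose blow-ups are all in $\cF$, a heaviest
$\{\tau\}$-star.
\item For each safe set $\cT$, the final graph $A$ of the following search. Start
with $A$ empty. Let $y_v$ be the total weight of the edges of $A$ at $v$. While
some $\cT$-star $S$ has surplus more than $\eps w_{\max}/n$, replace $A$ by
$(A-V(S))\cup S$ and update the prices.
\end{enumerate}
During the search, $A$ is a vertex-disjoint union of $\cT$-stars, so $A\in\cF$. A
swap raises $w(A)$ by at least the surplus of $S$, so there are at most $n^3/\eps$
swaps.

Let $W$ be the weight of the output. Take $H\subseteq G$ in $\cF$, of treedepth at
most $t$, with $w(H)\ge(1-\eps)\opt$, and apply Lemma \ref{l_part}. The edges of
$H$ that meet $P_0$ form a $\{\tau_0\}$-star, so they weigh at most $W$. Let $W'$
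be the weight of the other edges of $H$.

Let $\cT=\{\tau_1,\dots,\tau_s\}$, and let $A$ be the result of the search for this
$\cT$. If $v\in P_j$ has neighbors in $P_1\cup\dots\cup P_{j-1}$, assign $v$ to the
one of these parts to which its edges in $H$ have the largest total weight. For
$i\ge1$, let $S_i$ consist of $H[P_i]$ and the edges of $H$ between $P_i$ and the
vertices assigned to $P_i$. By (i), $S_i$ is a $\cT$-star. By (ii),
$W'\le\max\{1,d-1\}\sum_iw(S_i)$. Since the search stopped,
\[
\sum_{i=1}^sw(S_i)\le\sum_{i=1}^s\sum_{v\in V(S_i)}y_v+\eps\,\opt .
\]
Each vertex lies in at most two of the $S_i$, and in at most one if $d=1$. Also
$\sum_vy_v=2w(A)\le2W$. In both cases $W'\le(4d-2)W+d\eps\,\opt$. Hence
\[
(4d-1)W\ge(1-(d+1)\eps)\opt=\frac{4d-1}{4d}\opt,
\]
which proves Theorem \ref{t_alg}.

{\bf Note.} A swap in a $k$-polymatroid discards old elements entirely. Here an old
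star loses only the vertices taken by the new one. Each old edge is charged through
its two ends, and this is why $K$ does not appear in the ratio.

\section{The analysis of the reduction}

We prove a stronger statement, in which the class need not be related to the
treedepth.

\begin{theorem}\label{t_gap}
Fix $D\ge1$ and a proper minor-closed class $\cF$. Given a bipartite graph $G$ and
a positive integer $N$, it is NP-hard to distinguish the following cases (which are
exclusive once $\cF$ contains all graphs of treedepth at most $D+1$ and $D\ge196$):
\begin{description}
\item[Yes:] $G$ has a subgraph of treedepth at most $D+1$ with $DN$ edges.
\item[No:] every subgraph of $G$ in $\cF$ has fewer than $14\sqrt D\,N$ edges.
\end{description}
\end{theorem}

Theorem \ref{t_hard} follows by taking $D=d(\cF)-1$. The subgraph in the Yes case
is then in $\cF$, and $14/\sqrt D\le20/\sqrt{D+1}$.

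The proof has three steps. We first construct a covering instance in which every
cover wastes some area. We then nest $D$ such instances, and show that long chains
of nested sets are expensive. Last, we glue many copies along a structure of large
girth, so that membership in $\cF$ acts as a budget on the sets used.

Put $\psi(q)=q+q^2/2$. On a finite set, $\mu$ denotes the uniform probability
measure.

\begin{lemma}\label{l_cov}
Fix $0<\delta<1$. Consider families $(S_a)_{a\in\Gamma}$ of subsets of a finite set
$\Omega$, with $\Gamma$ partitioned into $m\ge1/\delta$ groups, such that
$|\Omega|\ge m/\delta$ and
\[
\mu(S_a)=1/m,\qquad \mu(S_a\cap S_b)\le\delta/m\quad(a\ne b).
\]
It is NP-hard to distinguish:
\begin{description}
\item[Yes:] one can choose a set from each group so that the chosen sets partition
$\Omega$.
\item[No:] $|A|/m\ge(1-\delta)\,\psi\big(\mu(\bigcup_{a\in A}S_a)\big)$ for every
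$A\subseteq\Gamma$.
\end{description}
\end{lemma}

\begin{proof}
This is Feige's construction \cite{Feige98}, with smoothness providing the small
intersections. Let $k=\lceil2/\delta\rceil$. Choose $L$, and then
$\eta\le\delta/2$, so that $\beta:=2k/L+k^2L^2\eta\le\delta^2/4$. Take an instance
from Theorem \ref{t_lc}.

An element of $\Omega$ consists of a vertex $u'\in U'$, a sequence $e_1,\dots,e_k$
of edges at $u'$ (repetitions allowed), and a map $\phi:\Sigma'\to\{1,\dots,k\}$.
Let $u_i$ be the end of $e_i$ in $U$. For $1\le i\le k$, $u\in U$ and
$a\in\Sigma$, let $S_{i,u,a}$ consist of the elements with $u_i=u$ and
$\phi(\pi_{e_i}(a))=i$. The groups are indexed by $(i,u)$, so $m=k|U|$. By
biregularity every set has measure $1/m$.

Sets with the same $i$ and different $u$ are disjoint. Two sets of one group
intersect in measure at most $(\eta+1/k)/m$, by smoothness. Two sets with different
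$i$ intersect in measure at most $1/(km)$, since they prescribe two different
values of $\phi$. Replicating all elements equally gives $|\Omega|\ge m/\delta$.

If $\sigma$ satisfies all edges, the sets $S_{i,u,\sigma(u)}$ partition $\Omega$.
Indeed, an element lies in exactly the one with $i=\phi(\sigma(u'))$ and $u=u_i$.

Suppose now that no labeling satisfies more than an $\eta$ fraction of the edges.
Let $A\subseteq\Gamma$, let $\lambda=|A|/m$, and let $q$ be the measure covered by
$A$. If $\lambda>2$ there is nothing to prove. If $q\le\delta$, then
$\lambda\ge q\ge(1-\delta)\psi(q)$. So assume $\lambda\le2$ and $q>\delta$.

Let $A_{i,u}=\{a:(i,u,a)\in A\}$. For a random element of $\Omega$ put
$R_i=\pi_{e_i}(A_{i,u_i})$. We have $\E\sum_i|A_{i,u_i}|=k\lambda$, so some
$A_{i,u_i}$ has more than $L$ members with probability at most $2k/L$.

Fix $i\ne j$. Label each $u\in U$ by a random member of $A_{i,u}$. Label each
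$u'\in U'$ by choosing a random edge $e=uu'$ and applying $\pi_e$ to a random member
of $A_{j,u}$. Empty lists give arbitrary labels. The expected fraction of satisfied
edges is at most $\eta$. Hence the probability that
$|A_{i,u_i}|,|A_{j,u_j}|\le L$ and $R_i\cap R_j\ne\emptyset$ is at most $L^2\eta$.

It follows that $R_1,\dots,R_k$ are pairwise disjoint with probability at least
$1-\beta$. When they are, the element is uncovered with probability
$(1-1/k)^{\sum_i|R_i|}$ over the choice of $\phi$. By Jensen's inequality,
\[
1-q\ge(1-1/k)^{k\lambda}-\beta\ge e^{-k\lambda/(k-1)}-\beta .
\]
Since $-\ln(1-x)\ge\psi(x)$ for $0\le x<1$, and $\psi(q)>\delta$, we conclude that
\[
\lambda\ge(1-1/k)\,\psi(q-\beta)\ge(1-\delta/2)(\psi(q)-2\beta)
\ge(1-\delta)\psi(q).\qedhere
\]
\end{proof}

A {\em word} is a sequence $\alpha=a_1\cdots a_j$ of letters from $\Gamma$, of
length $|\alpha|=j$ with $1\le j\le D$. It {\em covers} $\omega\in\Omega^D$ if
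$\omega_i\in S_{a_i}$ for all $i\le j$, so it covers a set of measure $m^{-j}$. Two
words are {\em comparable} if one is a prefix of the other. For a set $X$ of words,
let $M(X)=\sum_{\alpha\in X}m^{-|\alpha|}$. Let $f_X(\omega)$ be the largest number
of pairwise comparable words of $X$ that cover $\omega$. In the Yes case there is
an $X$ with $M(X)=D$ and $f_X=D$ everywhere. The next lemma, for the No case, is
the source of the square root.

\begin{lemma}\label{l_chain}
In the No case of Lemma \ref{l_cov}, for every set $X$ of words and every integer
$\ell\ge1$,
\[
\E f_X\le\ell+\frac{5M(X)}{\ell\,(1-\delta)^D}.
\]
\end{lemma}

\begin{proof}
Put $c_r=\min\{r,\ell\}^2/(5\ell)$ for $r\ge1$, and let $\Phi(n)=c_1+\dots+c_n$.
For all $q$ we have $c_{r+1}q\le c_r\psi(q)+(c_{r+1}-c_r)^2/(2c_r)$. The last term
is at most $9/(10\ell)$ for $r<\ell$, and it is $0$ for $r\ge\ell$. Thus, for any
finitely supported sequence of numbers $q_r\ge0$,
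\begin{equation}\label{e_shift}
c_1+\sum_{r\ge1}c_{r+1}q_r\le1+\sum_{r\ge1}c_r\psi(q_r).
\end{equation}

Let $\alpha$ be a word or the empty sequence, and let $j=|\alpha|$. Let
$\chi_\alpha=1$ if $\alpha\in X$, and $\chi_\alpha=0$ otherwise. Define a number
$M_\alpha$, and functions $f_\alpha$ and $f'_\alpha$ of
$(\omega_{j+1},\dots,\omega_D)$, by
\[
M_\alpha=\chi_\alpha+\frac1m\sum_{a\in\Gamma}M_{\alpha a},\qquad
f_\alpha=\chi_\alpha+f'_\alpha,\qquad
f'_\alpha=\max_{a:\ \omega_{j+1}\in S_a}f_{\alpha a}.
\]
For $j=D$ the sum and the maximum are $0$, and so is any empty maximum. The empty
sequence gives $M(X)$ and $f_X$. We prove by downward induction on $j$ that
\[
M_\alpha\ge(1-\delta)^{D-j}\,\E\Phi(f_\alpha).
\]
For $j=D$ this holds because $c_1\le1$.

Let $j<D$, and put $q_r=\Pr[f'_\alpha\ge r]$ for $r\ge1$. Fix
$\omega_{j+2},\dots,\omega_D$, and let $A=\{a:f_{\alpha a}\ge r\}$. Then
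$f'_\alpha\ge r$ exactly when $\omega_{j+1}\in\bigcup_{a\in A}S_a$. Apply the No
condition to $A$ and average over the fixed coordinates. Since $\psi$ is convex,
\[
\frac1m\sum_a\Pr[f_{\alpha a}\ge r]\ge(1-\delta)\psi(q_r).
\]
Multiply by $c_r$, sum over $r$, and use the induction hypothesis. This gives
\[
M_\alpha\ge(1-\delta)^{D-j}\Big(\chi_\alpha+\sum_rc_r\psi(q_r)\Big).
\]
If $\chi_\alpha=0$, then $\E\Phi(f_\alpha)=\sum_rc_rq_r$, which is at most the
expression in parentheses. If $\chi_\alpha=1$, then $\E\Phi(f_\alpha)$ is the left
side of \eqref{e_shift}, and the same bound holds. This completes the induction.
The lemma follows because $\Phi(n)\ge(n-\ell)\ell/5$ for all $n\ge0$.
\end{proof}

We now construct the graph of Theorem \ref{t_gap}. Take $C$ and $g$ from Theorem
\ref{t_known}, and apply Lemma \ref{l_cov} with $\delta=1/(25C^2D)$.

We need a group $Z$ of polynomial size, with an element $s_\alpha$ for each word
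$\alpha$, such that no nonempty reduced product of at most $2g$ factors
$s_\alpha^{\pm1}$ is the identity. We follow Margulis \cite{Mar82}. The matrices
$P=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$P'=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a
free group. If there are $\nu$ words, give them the matrices $P^iP'P^{-i}$,
$1\le i\le\nu$. These also freely generate a free group. They and their inverses
have entries of absolute value at most $8\nu^2$, so a product of at most $2g$ of
them has entries of absolute value at most $(16\nu^2)^{2g}$. We can therefore take
for $Z$ the $2\times2$ matrices of determinant $1$ modulo $(16\nu^2)^{2g}+2$.

The vertices of $G$ are {\em points} and {\em hubs}. The points are the pairs
$(\omega,z)\in\Omega^D\times Z$, and $N$ is their number. The hubs of level $j$,
for $1\le j\le D$, are the members of $\{1,\dots,m\}^j\times Z$. For a word
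$\alpha$, let $\bar\alpha$ be the sequence of the groups of its letters, and write
\[
[\alpha,z]=(\bar\alpha,\,zs_\alpha).
\]
Join the point $(\omega,z)$ to the hub $[\alpha,z]$ whenever $\alpha$ covers
$\omega$. {\em Copy $z$} consists of all points $(\omega,z)$ and all hubs
$[\alpha,z]$. Within a copy, distinct words give distinct hubs. Different copies
share hubs but no points. Let $Y_j$ be the set of hubs of level at most $j$. Since
$m\ge25$,
\begin{equation}\label{e_hubs}
|Y_j|\le\tfrac54m^j|Z|.
\end{equation}

\begin{lemma}\label{l_girth}
For each $z\in Z$ let $F_z$ be any forest on the hubs of copy $z$. The multigraph
formed by all the $F_z$ has no cycle with at most $g$ edges. In particular, two
distinct hubs lie together in at most one copy.
\end{lemma}

\begin{proof}
Split such a cycle into maximal paths that each lie in one $F_z$. There are $r$
paths, with $2\le r\le g$. Say the $i$th goes from $[\alpha_i,z_i]$ to
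$[\beta_i,z_i]$, so $\alpha_i\ne\beta_i$. With indices modulo $r$, we have
$z_is_{\beta_i}=z_{i+1}s_{\alpha_{i+1}}$ and $z_i\ne z_{i+1}$, so
$\beta_i\ne\alpha_{i+1}$. Then
$s_{\beta_1}s_{\alpha_2}^{-1}s_{\beta_2}s_{\alpha_3}^{-1}\cdots
s_{\beta_r}s_{\alpha_1}^{-1}$ is a reduced product equal to the identity, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_gap}]
In the Yes case, call a word {\em good} if all its letters index chosen sets. The
map $\alpha\mapsto\bar\alpha$ is injective on good words. So the hubs $[\alpha,z]$,
for good $\alpha$ and $z\in Z$, are all distinct. Each $\omega$ is covered by
exactly one good word of each length, and these words are pairwise comparable. Keep
the corresponding $D$ edges at every point. In each copy, order the hubs of good
words by the prefix relation, and put each point below the hub of its longest good
word. This is an elimination forest of height $D+1$ for a subgraph with $DN$ edges.

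In the No case, let $H\subseteq G$ belong to $\cF$. We delete few edges so that the
words at each point become pairwise comparable. We then bound the total measure of
the words in use.

First delete all points of degree more than $2C$. If they carry $e$ edges, then
$e\le C(|Y_D|+e/(2C))$. By \eqref{e_hubs} and $|\Omega|\ge m/\delta$, this gives
$e\le2C|Y_D|\le\frac52C\delta N$.

Call two hubs {\em linked} if they have a common neighbor in the remaining graph.
At most $C^2|Y_j|$ pairs of hubs in $Y_j$ are linked. To see this, delete the hubs
outside $Y_j$, contract each non-isolated point into a uniformly random neighbor,
and delete the isolated points. The result is a graph in $\cF$ with at most $|Y_j|$
vertices, and it contains each linked pair as an edge with probability at least
$2/(2C)$.

Call the edge from $(\omega,z)$ to $[\alpha,z]$ {\em bad} if $(\omega,z)$ also has
a neighbor $[\beta,z]$ such that $|\beta|\le|\alpha|$ and $\beta$ is not comparable
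with $\alpha$. Let $j=|\alpha|$. The two hubs form a linked pair in $Y_j$, and by
Lemma \ref{l_girth} this pair determines $z$ and the two words. The words differ in
some position, so at most $\delta m^{-j}|\Omega|^D$ elements of $\Omega^D$ are
covered by both. Each such element accounts for at most two bad edges of this pair.
The number of bad edges is therefore at most
\[
\sum_{j=1}^DC^2|Y_j|\cdot2\delta m^{-j}|\Omega|^D\le\tfrac52C^2D\delta N .
\]
Delete them, and call the result $H'$. The two deletions remove fewer than $N$
edges. In $H'$, the words at each point are pairwise comparable.

Let $X_z$ be the set of words $\alpha$ such that some point of copy $z$ is adjacent
in $H'$ to $[\alpha,z]$ and also to a hub of smaller level. All words at a point
$(\omega,z)$, except possibly the shortest, are in $X_z$. So the degree of this
point in $H'$ is at most $1+f_{X_z}(\omega)$.

Fix $j$. For each $z$, consider the edges of $H'$ between the points of copy $z$
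and $Y_j$. Take a spanning tree of each component that they form, root it at a hub,
and contract every point into its parent. This gives a forest $F_z$ on hubs of copy
$z$. If $\alpha\in X_z$ has length $j$, then $[\alpha,z]$ is an end of an edge of
$F_z$.

The copies share no points, so the union of the $F_z$ is a minor of $H'$. By Lemma
\ref{l_girth} it is simple and has no cycle with at most $g$ edges. By Theorem
\ref{t_known}(c), each of its nonempty subgraphs has a vertex of degree at most
two, so it has at most $2|Y_j|$ edges. Therefore
\[
\sum_z|\{\alpha\in X_z:|\alpha|=j\}|\le2\sum_z|E(F_z)|\le4|Y_j|\le5m^j|Z| .
\]
Summing over $j$, the average of $M(X_z)$ over $z\in Z$ is at most $5D$.

Apply Lemma \ref{l_chain} to every $X_z$ with $\ell=\lceil5\sqrt D\rceil$. Since
$(1-\delta)^D\ge24/25$,
\[
\frac{|E(H)|}N\le1+1+(5\sqrt D+1)+\frac{25}{24}\cdot5\sqrt D<14\sqrt D .\qedhere
\]
\end{proof}

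\section{Tightness}

We prove Theorem \ref{t_pw} in two steps. The first competes with all subgraphs of
treedepth $t$ while using only treedepth $O(\sqrt t)$. The second reduces pathwidth
to treedepth.

\begin{lemma}\label{l_round}
Fix $t$, and let $R=\lceil\sqrt{8t}\,\rceil$. Let $\opt_t$ be the largest weight of
a subgraph of $G$ of treedepth at most $t$. In deterministic polynomial time one
can find a subgraph of treedepth at most $\max\{2,\lceil t/R\rceil\}$ and weight at
least $\opt_t/(20R)$.
\end{lemma}

\begin{proof}
We use a variable $x_\rho\ge0$ for each sequence $\rho$ of at most $t$ distinct
vertices, with $x_\emptyset=1$. For every $\rho$ and every vertex $v$ we require
\begin{equation}\label{e_lp}
\sum\{x_{\rho'}:\ \rho'\text{ properly extends }\rho\text{ and ends in }v\}
\le x_\rho .
\end{equation}
Solve the linear program that maximizes
$\sum_{\rho=(v_1,\dots,v_b)}x_\rho\sum_{a<b}w(v_av_b)$. The paths starting at the
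roots of an elimination forest give a $0$--$1$ solution, so the value is at least
$\opt_t$.

Split the positions $1,\dots,t$ into consecutive {\em blocks} of $R$ positions, the
last one possibly shorter. Let $W_1$ be the contribution to the value of the terms
with $a$ and $b$ in one block, and let $W_2$ be the rest.

Let $m_v$ be the largest weight of an edge at $v$, or $0$ if there is none. By
\eqref{e_lp} with $\rho=\emptyset$, we have $W_1\le R\sum_vm_v$. The forest found
by Kruskal's algorithm contains a heaviest edge at every non-isolated vertex, so it
weighs at least $\frac12\sum_vm_v$. It splits into two star forests, and the
heavier one has weight at least $W_1/(4R)$ and treedepth at most $2$.

It remains to find a subgraph of weight at least $W_2/(16R)$, since then the better
of the two graphs has weight at least $(W_1+W_2)/(20R)$.

A {\em flag} is a nonempty list $(\rho_1,\dots,\rho_i)$ of sequences with positive
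$x$-values, each a prefix of the next, such that the length of $\rho_j$ is in block
$j$. Its {\em end} is the last vertex of $\rho_i$. Toss an independent coin for
each flag. The success probability is $x_{\rho_1}/8$ if $i=1$, and
$x_{\rho_i}/(Rx_{\rho_{i-1}})$ if $i>1$. A flag is {\em alive} if the coins of all
its nonempty initial segments, including itself, succeed. This has probability
$x_{\rho_i}/(8R^{i-1})$.

Keep the vertices that are the end of exactly one alive flag. Declare $u$ an
ancestor of $v$ if the flag of $u$ is an initial segment of the flag of $v$. This
defines a forest of height at most $\lceil t/R\rceil$. We output the edges of $G$
in its closure.

Condition on a flag $\varphi=(\rho_1,\dots,\rho_i)$ being alive, and fix a vertex
$u$. We bound the expected number of alive flags that end in $u$ and are not
initial segments of $\varphi$. Group these flags by the length $j$ of their longest
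common initial segment with $\varphi$.

For $j=0$, a sequence $\rho$ with length in block $i'$ is the last entry of at most
$R^{i'-1}$ such flags. By \eqref{e_lp} this group contributes at most $1/8$. For
$j\ge1$, the sequence $\rho$ must extend $\rho_j$, and $i'>j$. It is the last entry
of at most $R^{i'-j-1}$ such flags, each alive with conditional probability
$x_\rho/(R^{i'-j}x_{\rho_j})$. By \eqref{e_lp} this group contributes at most
$1/R$. There are fewer than $t/R$ nonempty groups with $j\ge1$, so the total is at
most $1/8+t/R^2\le1/4$.

Consider the pairs $(\varphi',\varphi)$ of flags such that $\varphi'$ is a proper
initial segment of $\varphi$. Let $u$ and $v$ be their ends. Let
$\kappa(\varphi',\varphi)$ be the number of alive flags that end in $u$ or $v$ and
are not initial segments of $\varphi$. The initial segments of a flag have distinct
ends, so the weight of the output is at least
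\[
\Psi=\sum_{(\varphi',\varphi)}w(uv)\cdot\mathbf 1[\varphi\text{ is alive}]
\cdot(1-\kappa(\varphi',\varphi)).
\]
Given that $\varphi$ is alive, the last factor has expectation at least $1/2$. A
term $x_\rho w(v_av_b)$ of $W_2$, with $x_\rho>0$ and $b$ in block $i$, corresponds
to $R^{i-2}$ pairs $(\varphi',\varphi)$. Hence $\E\Psi\ge W_2/(16R)$. Finally,
$\Psi$ is a polynomial in the coins with polynomially many terms. The method of
conditional expectations therefore finds an outcome with $\Psi\ge W_2/(16R)$.
\end{proof}

\begin{lemma}\label{l_pw}
An edge-weighted graph $H$ of pathwidth less than $p$ has a subgraph of treedepth
at most $32p$ and weight at least $w(H)/4$.
\end{lemma}

\begin{proof}
We may assume that all weights are positive and no vertex is isolated. Take a path
decomposition with bags of size at most $p$. By repeating some bags and dropping
others, we get one bag for each edge $e$, containing both ends of $e$. In the order
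of the bags, lay consecutive half-open segments $J_e$ of length $w(e)$ on the real
line. Let $I_v$ be the union of the segments whose bags contain $v$. Then $I_v$ is
an interval, $J_{uv}\subseteq I_u\cap I_v$, and $\sum_v|I_v|\le p\,w(H)$.

Take a power of two that is at least $8w(H)$, and choose $\xi$ uniformly between
$0$ and this number. The {\em cells} are the intervals $[\xi+a2^i,\xi+(a+1)2^i)$
with $a,i\in\mathbb Z$. Any two cells are nested or disjoint. Call $v$ {\em good}
if $I_v$ lies in a cell $C_v$ with $4|I_v|\le|C_v|<8|I_v|$. This has probability at
least $3/4$. So we can fix $\xi$ such that the edges with two good ends weigh at
least $w(H)/2$.

Order the good vertices by inclusion of their cells, with larger cells higher, and
order the vertices that share a cell linearly. This is an elimination forest of the
graph induced by the good vertices, since adjacent vertices have intersecting
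cells. Delete the vertices of depth more than $32p$. If an edge $e$ with two good
ends loses an end, then every point of $J_e$ lies in $C_v$ for more than $32p$ good
vertices $v$. Since $\sum_v|C_v|\le8p\,w(H)$, such segments have total length at
most $w(H)/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_pw}]
If $d(\cF)<2\sqrt p$, use Theorem \ref{t_alg}. Otherwise apply Lemma \ref{l_round}
with $t=32p$, so that $16\sqrt p\le R\le17\sqrt p$. The output has treedepth at
most $\lceil2\sqrt p\,\rceil\le d(\cF)$, so it is in $\cF$. By Lemma \ref{l_pw},
its weight is at least $\opt/(80R)\ge\opt/(1360\sqrt p)$.
\end{proof}

\paragraph{Method Limitations}
Our theorems place the best ratio of every class between constant multiples of
$1/d$ and $1/\sqrt d$. They determine its order when the pathwidth of the class is
$O(d)$, but not in general. For example, for subgraphs with no path on $k$
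vertices they leave a gap between $1/\log k$ and $1/\sqrt{\log k}$. For planar
graphs, where $d=3$, the specialized algorithms cited in the introduction are
better than Theorem \ref{t_alg}. All running times are polynomial for a fixed
class, but their degrees depend on the class, and the degree in Theorem \ref{t_alg}
is very large.

\begin{thebibliography}{99}\small

\bibitem{CC} G. C\u alinescu and A. Calinescu. Analysis of the two-for-one swap
heuristic for approximating the maximum independent set in a $k$-polymatroid.
{\em Oper. Res. Lett.}; corrected version on arXiv, October 2026.

\bibitem{CFFK98} G. C\u alinescu, C. G. Fernandes, U. Finkler, and H. Karloff. A
better approximation algorithm for finding planar subgraphs. {\em J. Algorithms}
27, 1998.

\bibitem{CFKZ03} G. C\u alinescu, C. G. Fernandes, H. Karloff, and A. Zelikovsky. A
new approximation algorithm for finding heavy planar subgraphs. {\em Algorithmica}
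36, 2003.

\bibitem{CFKZ12} G. C\u alinescu, C. G. Fernandes, H. Kaul, and A. Zelikovsky.
Maximum series-parallel subgraph. {\em Algorithmica} 63, 2012.

\bibitem{CU24} G. C\u alinescu and S. Uniyal. Local optimization algorithms for
Maximum Planar Subgraph. In {\em ESA}, 2024.

\bibitem{DeVos04} M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed,
P. Seymour, and D. Vertigan. Excluding any graph as a minor allows a low tree-width
2-coloring. {\em J. Combin. Theory Ser. B} 91, 2004.

\bibitem{Grid24} V. Dujmovi\'c, R. Hickingbotham, J. Hodor, G. Joret, H. La,
P. Micek, P. Morin, C. Rambaud, and D. R. Wood. The grid-minor theorem revisited.
In {\em SODA}, 2024.

\bibitem{DS20} Z. Dvo\v r\'ak and J.-S. Sereni. On fractional fragility rates of
graph classes. {\em Electron. J. Combin.} 27, 2020. Theorem numbers refer to
arXiv:1907.12634.

\bibitem{Feige98} U. Feige. A threshold of $\ln n$ for approximating set cover.
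{\em J. ACM} 45, 1998.

\bibitem{GKR00} N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation
algorithm for the group Steiner tree problem. {\em J. Algorithms} 37, 2000.

\bibitem{HM26} M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set
packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662,
2026.

\bibitem{HK03} E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability.
In {\em STOC}, 2003.

\bibitem{KS01} D. Karger and N. Srebro. Learning Markov networks: maximum bounded
tree-width graphs. In {\em SODA}, 2001.

\bibitem{Khot02} S. Khot. Hardness results for coloring 3-colorable 3-uniform
hypergraphs. In {\em FOCS}, 2002.

\bibitem{LSV13} J. Lee, M. Sviridenko, and J. Vondr\'ak. Matroid matching: the
power of local search. {\em SIAM J. Comput.} 42, 2013.

\bibitem{Mader67} W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von
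Graphen. {\em Math. Ann.} 174, 1967.

\bibitem{Mar82} G. A. Margulis. Explicit constructions of graphs without short
cycles and low density codes. {\em Combinatorica} 2, 1982.

\bibitem{NO12} J. Ne\v set\v ril and P. Ossona de Mendez. {\em Sparsity: Graphs,
Structures, and Algorithms}. Springer, 2012.

\bibitem{NSW23} S. Norin, A. Scott, and D. R. Wood. Clustered colouring of graph
classes with bounded treedepth or pathwidth. {\em Combin. Probab. Comput.} 32,
2023.

\bibitem{Raz98} R. Raz. A parallel repetition theorem. {\em SIAM J. Comput.} 27,
1998.

\bibitem{RS04} N. Robertson and P. D. Seymour. Graph minors. XX. Wagner's
conjecture. {\em J. Combin. Theory Ser. B} 92, 2004.

\bibitem{Tho83} C. Thomassen. Girth in graphs. {\em J. Combin. Theory Ser. B} 35,
1983.

\end{thebibliography}
\end{document}
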